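# On the Complexity of Recognising Cumulative Models for Propositional Dependence Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known upper bounds for cumulative entailment in propositional dependence logic and in propositional logic with team semantics assume that the input model is cumulative. This paper studies the cost of checking that assumption. For explicitly given models the check is coNP-complete. Strong cumulative models can be recognised in time $n^{O(\log n)}$, but, under the Exponential Time Hypothesis, not in time $n^{o(\log n/\log\log n)}$. If one circuit lists the labels and another decides an arbitrary relation on the states, the two problems are coNEXP-complete and $\Pi_2^p$-complete, respectively.

## 1 Introduction

A non-monotonic reasoner draws conclusions from the most normal situations that fit its information. Kraus, Lehmann and Magidor (1990) (KLM) formalise this by a set of labelled states with a preference relation. The relation may be intransitive and may have cycles. Such a model is *cumulative* if the states satisfying any given formula form a *smooth* set. Smoothness guarantees the rules of System C, in particular cautious monotonicity.

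Sauerwald, Meier and Kontinen (2025) brought KLM-style reasoning to team semantics. Kontinen, Meier and Sauerwald (2026, Theorems 9 and 15) showed that, for the two logics below, every entailment relation satisfying System C is induced by a cumulative model, and even by a *strong* one. Sauerwald, Kontinen and Meier (2026) (SKM) then studied entailment from a given cumulative model. They place it in P for propositional logic with team semantics, in $\Theta_2^p$ for dependence logic, and in $\Pi_2^p$ for succinct models.

These problems come with the promise that the input is a cumulative model. For finite preferential models such a promise is harmless, because a strict partial order makes every finite set smooth. For an arbitrary relation it is a condition on all formulas. We ask how far the upper bounds of SKM extend when the promise has to be checked. We know of no earlier bounds for this question.

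**Contributions.** All results hold for both of the following logics:

- propositional logic with team semantics (TPL),
- propositional dependence logic (PDL).

We write $n$ for the input size and ETH for the Exponential Time Hypothesis.

1. Recognising explicit cumulative models is coNP-complete.
2. Explicit strong cumulative models can be recognised in time $n^{O(\log n)}$. Our main result is that, under ETH, time $n^{o(\log n/\log\log n)}$ does not suffice. The problem is then neither in P nor coNP-complete.
3. For succinct models with an arbitrary relation and with labels listed by a circuit, the first problem is coNEXP-complete and the second is $\Pi_2^p$-complete.

So the one tractability result of SKM does not survive checking the promise, unless $\mathrm P=\mathrm{NP}$. Under ETH it does not survive for strong models either.

The algorithm in item 2 uses the halving argument for dominating sets in tournaments (Erdős 1963; Megiddo and Vishkin 1988). Gilboa et al. (2025) use that argument to certify that a single succinct tournament has no source. Classical problems of this kind, such as tournament dominating set and VC dimension (Papadimitriou and Yannakakis 1996), have a size bound as part of the input. Ours has none, so a reduction must control every definable set of states at once.

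Our construction does this by summarising a table with $t^2$ degrees of freedom in $O(t)$ entries. The quadratic gap resembles those known for unambiguous DNFs (Balodis et al. 2021; Pabbaraju 2026). In particular, Balodis et al. also exclude most rival certificates at once and pay one bit for each survivor. We use none of their results.

## 2 Preliminaries

Let $N$ be a finite non-empty set of propositional variables and $\mathbb A_N$ the set of valuations of $N$. A *team* is a subset of $\mathbb A_N$. Logarithms are binary, and $[t]=\{1,\dots,t\}$.

**Propositional Logic with Team Semantics (TPL).** Formulas are built from literals over $N$, $\top$ and $\bot$ by $\wedge$ and $\vee$. A team satisfies a literal if all its members do. Every team satisfies $\top$, and only the empty team satisfies $\bot$. Conjunction is read as usual. Finally, $X\models\varphi\vee\psi$ if $X=Y\cup Z$ for some $Y\models\varphi$ and $Z\models\psi$.

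**Propositional Dependence Logic (PDL).** This logic adds the atoms ${=}(\vec a,b)$. Such an atom holds in $X$ if any two members of $X$ that agree on $\vec a$ agree on $b$. The following facts are standard (Yang and Väänänen 2016).

**Proposition 1.**

1. *In TPL, a team satisfies a formula iff each of its members does so classically.*
2. *In PDL, the empty team satisfies every formula, and satisfaction passes to subteams.*
3. *For each $A\subseteq\mathbb A_N$ there is a TPL formula $\Theta_A$ with $Y\models\Theta_A$ iff $Y\subseteq A$.*
4. *For each non-empty team $X$ there is a PDL formula $\Xi_X$ with $Y\models\Xi_X$ iff $X\not\subseteq Y$.*

Here $\Theta_A$ is the disjunctive normal form of $A$. For $\Xi_X$ one takes the disjunction of $\Theta_{\mathbb A_N\setminus X}$ with $|X|-1$ copies of $\bigwedge_{p\in N}{=}(p)$.

**Complexity.** Completeness refers to polynomial-time many-one reductions. ETH states that, for some $\delta>0$, satisfiability of 3-CNFs with $m$ variables cannot be decided in deterministic time $O(2^{\delta m})$ (Impagliazzo and Paturi 2001).

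## 3 Cumulative Reasoning

**Relational Models.** We use the definitions of SKM. A *relational model* is a triple $\mathbb M=\langle\mathcal S,\ell,R\rangle$, where $\mathcal S$ is a set of states, $\ell(s)$ is a set of teams for each state $s$, and $R$ is a binary relation on $\mathcal S$. All our models are finite. If $s\,R\,s'$, we say that $s$ *precedes* $s'$. A *tournament* is an asymmetric relation in which any two distinct states are related.

Let $\mathcal S(\varphi)$ be the set of states $s$ such that all teams in $\ell(s)$ satisfy $\varphi$. We call these sets *definable*. A state of $T\subseteq\mathcal S$ is *minimal* in $T$ if no state of $T$ precedes it. The set $T$ is *smooth* if each of its non-minimal states is preceded by a minimal one. We write $\varphi\mathrel{|\!\sim}_{\mathbb M}\psi$ if every minimal state of $\mathcal S(\varphi)$ belongs to $\mathcal S(\psi)$.

**Definition 2.** A relational model is *cumulative* if every definable set is smooth. It is *strong* if, in addition, $R$ is asymmetric and every definable set has exactly one minimal state.

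A *winner* of $T$ is a state of $T$ that precedes all other states of $T$.

**Lemma 3.** *A relational model is strong iff $R$ is asymmetric and every definable set has a winner.*

*Proof.* In a smooth set with exactly one minimal state, that state is a winner. Conversely, if $R$ is asymmetric, a winner of $T$ is the only minimal state of $T$, and $T$ is smooth. ∎

**Definable Sets.** The next lemma removes the quantification over formulas.

**Lemma 4.** *For each of TPL and PDL, one can compute from $\mathbb M$ in polynomial time a set $\Omega$ and a* content *$c(s)\subseteq\Omega$ for each state, such that the definable sets are exactly the sets*
$$\mathcal S[A]=\{s\in\mathcal S\mid c(s)\subseteq A\},\qquad A\subseteq\Omega .$$

*Proof.* For TPL, let $c(s)=\bigcup\ell(s)$ and let $\Omega$ be the union of all contents. Then $\mathcal S(\varphi)=\mathcal S[\{v\in\Omega\mid v\models\varphi\}]$ and $\mathcal S[A]=\mathcal S(\Theta_A)$.

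For PDL, let $\Omega$ be the set of non-empty teams that occur in some label. Let $c(s)$ consist of the members of $\Omega$ that are contained in a team of $\ell(s)$. By Proposition 1, $\mathcal S(\varphi)=\mathcal S[\{X\in\Omega\mid X\models\varphi\}]$ and $\mathcal S[A]=\mathcal S(\bigwedge_{X\in\Omega\setminus A}\Xi_X)$. ∎

Hence every $D\subseteq\mathcal S$ has a least definable superset,
$$\operatorname{cl}(D)=\mathcal S\Big[\bigcup_{d\in D}c(d)\Big].$$
Whether $w\in\operatorname{cl}(D)$ can be read off the labels of $w$ and of the states in $D$. In TPL, each valuation occurring in $\ell(w)$ must occur in some $\ell(d)$. In PDL, each non-empty team of $\ell(w)$ must be contained in a team of some $\ell(d)$.

**Set Models.** For lower bounds we go in the other direction. Given a finite set $\Omega$, states with contents $c(s)\subseteq\Omega$ and a relation $R$, encode the elements of $\Omega$ as distinct valuations and put
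$$\ell(s)=\{\{x\}\mid x\in c(s)\}.$$
We call the result a *set model*. In both logics, $\mathcal S(\varphi)=\mathcal S[\{x\in\Omega\mid\{x\}\models\varphi\}]$ and $\mathcal S(\Theta_A)=\mathcal S[A]$. One construction therefore serves both.

**System C.** The rule of System C that concerns us is cautious monotonicity:
$$\frac{\varphi\mathrel{|\!\sim}\psi\qquad\varphi\mathrel{|\!\sim}\gamma}{\varphi\wedge\psi\mathrel{|\!\sim}\gamma}\tag{CM}$$
It holds in every cumulative model (KLM; Kontinen, Meier and Sauerwald 2026). In a set model, let $\operatorname{best}(A)$ be the union of the contents of the minimal states of $\mathcal S[A]$.

**Lemma 5.** *If a set model has sets with $\operatorname{best}(A)\subseteq A'\subseteq A$ and $\operatorname{best}(A')\not\subseteq\operatorname{best}(A)$, then its entailment relation violates (CM).*

*Proof.* Take $\varphi=\Theta_A$, $\psi=\Theta_{A'}$ and $\gamma=\Theta_{\operatorname{best}(A)}$. Both premises hold. The conclusion fails because $\mathcal S(\varphi\wedge\psi)=\mathcal S[A']$. ∎

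## 4 Complexity of Recognising Cumulative Models

Throughout this section, $\mathsf L$ is TPL or PDL. Table 1 lists the results.

| Problem | Complexity | Result |
|---|---|---|
| $\mathrm{Rec}(\mathsf L^{\rm cuml})$ | coNP-complete | Thm. 6 |
| $\mathrm{Rec}(\mathsf L^{\rm str})$ | time $n^{O(\log n)}$; under ETH, not $n^{o(\log n/\log\log n)}$ | Thms. 8, 9 |
| $\mathrm{SuccRec}(\mathsf L^{\rm cuml})$ | coNEXP-complete | Thm. 15 |
| $\mathrm{SuccRec}(\mathsf L^{\rm str})$ | $\Pi_2^p$-complete | Thm. 15 |

*Table 1: Recognising cumulative and strong models, given explicitly or as in Definition 14.*

> **Problem:** $\mathrm{Rec}(\mathsf L^{\rm cuml})$, respectively $\mathrm{Rec}(\mathsf L^{\rm str})$.
>
> **Input:** A relational model $\mathbb M$ for $\mathsf L$, with its variables, states, labels and relation listed explicitly.
>
> **Question:** Is $\mathbb M$ cumulative, respectively strong?

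**Theorem 6.** *$\mathrm{Rec}(\mathsf L^{\rm cuml})$ is coNP-complete. It is already coNP-hard to distinguish cumulative models from models that violate (CM), when $R$ is acyclic and each label consists of at most two singleton teams.*

*Proof.* By Lemma 4, a set $A$ with $\mathcal S[A]$ not smooth certifies that a model is not cumulative. This gives membership.

For hardness, let $\Phi$ be a 3-CNF with at least one clause. Let $\Omega$ consist of the literals over its variables and two new elements $y,z$. Define a set model as follows.

| State | Content | Preceded by |
|---|---|---|
| $s_\lambda$ for each literal $\lambda$ | $\{\lambda\}$ | no state |
| $d_x$ for each variable $x$ | $\{x,\neg x\}$ | no state |
| $s_C$ for each clause $C$ | $\{z\}$ | the $s_\lambda$ with $\lambda\in C$ |
| $s_*$ | $\{y\}$ | all $d_x$ and all $s_C$ |

Suppose that $\Phi$ is unsatisfiable, and let $A\subseteq\Omega$. The states $s_\lambda$ and $d_x$ are minimal whenever they lie in $\mathcal S[A]$. So smoothness can fail only at $s_*$, and only if $z\in A$. Assume $z\in A$. If $A$ contains a pair $x,\neg x$, then $d_x$ is a minimal predecessor of $s_*$. Otherwise the literals in $A$ are consistent, so some clause $C$ has no literal in $A$. Then $s_C$ is a minimal predecessor of $s_*$. Hence the model is cumulative.

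Suppose that $\Phi$ has a satisfying assignment, and let $I$ be its set of true literals. For $A=I\cup\{y,z\}$, the minimal states of $\mathcal S[A]$ are the $s_\lambda$ with $\lambda\in I$. None of them precedes $s_*$, so $\mathcal S[A]$ is not smooth. Moreover $\operatorname{best}(A)=I$, while $y\in\operatorname{best}(I\cup\{y\})$. By Lemma 5, (CM) fails. ∎

**Strong Models: The Upper Bound.** If a model is not strong, a logarithmic number of states already shows it.

**Lemma 7.** *Let $R$ be asymmetric and $k=|\mathcal S|$. Then $\mathbb M$ is strong iff for every $D\subseteq\mathcal S$ with $|D|\le\log(k+1)+1$, some $w\in\operatorname{cl}(D)$ precedes all states of $D\setminus\{w\}$.*

*Proof.* If $\mathbb M$ is strong, take the winner of $\operatorname{cl}(D)$.

Otherwise, some definable set $T$ has no winner. If $T$ is empty, then $D=\emptyset$ violates the condition. So let $T_0=T\ne\emptyset$. As long as $T_{i-1}\neq\emptyset$, asymmetry lets us choose $d_i\in T_{i-1}$ with at most $(|T_{i-1}|-1)/2$ predecessors in $T_{i-1}$. Let $T_i$ be the set of these predecessors. Since $|T_i|+1\le(|T_{i-1}|+1)/2$, we reach $T_h=\emptyset$ with $h\le\log(k+1)$.

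As $d_h$ is not a winner of $T$, it fails to precede some $d_{h+1}\in T\setminus\{d_h\}$. For $i<h$ we have $d_{i+1}\,R\,d_i$. Thus for every $i\le h$, the state $d_i$ differs from $d_{i+1}$ and does not precede it.

Put $D=\{d_1,\dots,d_{h+1}\}$, and let $w\in\operatorname{cl}(D)\subseteq T$. Choose $i\le h$ with $w\in T_{i-1}\setminus T_i$. If $w\neq d_i$, then $w$ fails to precede $d_i$. If $w=d_i$, it fails to precede $d_{i+1}\neq w$. So $D$ violates the condition. ∎

**Theorem 8.** *$\mathrm{Rec}(\mathsf L^{\rm str})$ is in coNP and can be decided in time $n^{O(\log n)}$.*

*Proof.* Check asymmetry. Lemma 7 leaves $k^{O(\log k)}$ sets $D$, and each can be tested in polynomial time. ∎

**Strong Models: The Lower Bound.** Under ETH, the exponent in Theorem 8 is optimal up to a factor $O(\log\log n)$.

**Theorem 9.** *From a 3-CNF $\Phi$ with $m\ge2$ variables and no repeated clauses, one can compute in time $2^{O(\sqrt{m\log m})}$ a set model $\mathbb M_\Phi$ whose relation is a tournament, such that:*

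1. *if $\Phi$ is unsatisfiable, then $\mathbb M_\Phi$ is strong;*
2. *if $\Phi$ is satisfiable, then $\mathbb M_\Phi$ is not cumulative and violates (CM).*

*Consequently, under ETH there is an $\varepsilon>0$ such that $\mathrm{Rec}(\mathsf L^{\rm str})$ cannot be decided in time $O(n^{\varepsilon\log n/\log\log n})$.*

The proof stores an assignment in a table whose rows are Reed–Solomon codewords. A set $A$ will reveal part of such a table, and states will be small subtables. We arrange that a winner exists as long as any cell is hidden. Once everything is revealed, only a falsified clause can supply a winner.

Fix $t\ge2$. Let $q=2^r$ be the least power of two with $q\ge t^2$, and let $\mathbb F$ be the field with $q$ elements. Choose $U\subseteq\mathbb F$ with $|U|=t^2$. Order it linearly and split it into consecutive blocks $U_1<\dots<U_t$ of size $t$. For $u\in U_i$ put $b(u)=i$.

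A *cell* is a pair $(i,u)\in[t]\times U$, with row $i$ and column $u$. A *table* is a partial function from cells to $\mathbb F$, viewed as a set of entries. A cell is *filled* or *blank* according to whether the table is defined there. The *home cell* of column $u$ is $(b(u),u)$.

Column $u$ is *open* in a table $\sigma$ if its home cell is blank and all cells $(h,u)$ with $h<b(u)$ are filled. The largest open column, if there is one, is the *leader* of $\sigma$. If $\sigma$ has leader $u$ and $i=b(u)$, its *summary* $\mu(\sigma)$ is the restriction of $\sigma$ to

- **(a)** the cells $(h,u)$ with $h<i$,
- **(b)** the cells of row $i$,
- **(c)** the home cells of those columns $v$ for which $b(v)>i$ and $(i,v)$ is filled.

**Example 10.** Let $t=3$ and number the columns $1,\dots,9$. Both $\circ$ and $\bullet$ mark filled cells.
$$\begin{array}{c|ccc|ccc|ccc}
&1&2&3&4&5&6&7&8&9\\\hline
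1&\circ&\circ&\circ&\circ&\circ&\bullet&\circ&\circ&\circ\\
2&&&&\bullet&&&&\bullet&\\
3&\circ&\circ&\circ&\circ&\circ&\circ&\circ&\bullet&\circ
\end{array}$$
Columns 5 and 6 are open, so the leader is 6. The summary consists of the entries marked $\bullet$. It keeps the cell $(3,8)$ because erasing that cell would open column 8.

**Lemma 11.** *If $\sigma$ has a leader and $\mu(\sigma)\subseteq\tau\subseteq\sigma$, then $\tau$ has the same leader and $\mu(\tau)=\mu(\sigma)$.*

*Proof.* Let $u$ be the leader of $\sigma$ and $i=b(u)$. By (a) and $\tau\subseteq\sigma$, column $u$ is open in $\tau$.

Suppose that some $v>u$ is open in $\tau$. Then $b(v)\ge i$, and the cells $(h,v)$ with $h<b(v)$ are filled in $\sigma$. Since $v$ is not open in $\sigma$, its home cell is filled in $\sigma$. If $b(v)=i$, this cell is kept by (b). If $b(v)>i$, then $(i,v)$ is filled, so the home cell is kept by (c). In both cases it is filled in $\tau$, a contradiction.

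So $u$ is the leader of $\tau$. By (b), $\sigma$ and $\tau$ agree on row $i$. Hence (a)–(c) select the same cells for both tables. On these cells they agree, because $\mu(\sigma)\subseteq\tau\subseteq\sigma$. ∎

A *core table* is a table $w$ that has a leader $u$, satisfies $\mu(w)=w$, and has fewer than $t$ entries in row $b(u)$. Each of (a)–(c) then contributes at most $t-1$ entries, and the three parts lie in different rows. So a core table has at most $3(t-1)$ entries, and fewer than $t$ in every row. The empty table is a core table.

For distinct core tables, write
$$w\rhd w'\quad\text{if}\quad w\cup w'\text{ is a table with a leader and }\mu(w\cup w')=w .$$
This relation is asymmetric. It is modelled on the canonical relation in KLM's representation theorem.

Next we define contents. Let $P$ be the set of polynomials over $\mathbb F$ of degree less than $t$, and let $\Omega=[t]\times P$. The content of a table consists of the polynomials that it rules out:
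$$c(\tau)=\{(i,f)\in\Omega\mid f(u)\neq\tau(i,u)\text{ for some filled cell }(i,u)\}.$$

For $A\subseteq\Omega$, let $B_i(A)=\{f\in P\mid(i,f)\notin A\}$. Call $A$ *proper* if all sets $B_i(A)$ are non-empty, and *complete* if all are singletons. A proper set $A$ determines a table $\sigma_A$, in which $\sigma_A(i,u)=a$ iff $f(u)=a$ for all $f\in B_i(A)$. For proper $A$ and every table $\tau$, the definitions give
$$c(\tau)\subseteq A\iff\tau\subseteq\sigma_A.\tag{1}$$

**Lemma 12.** *Let $A\subseteq\Omega$ be proper.*

1. *If $A$ is not complete, then $\sigma_A$ has a leader, $w=\mu(\sigma_A)$ is a core table, and $w\rhd w'$ for every other core table $w'\subseteq\sigma_A$.*
2. *If $A$ is complete, then for every core table $w\subseteq\sigma_A$ there is a core table $w'\subseteq\sigma_A$ with $w'\rhd w$.*

*Proof.* For item 1, note that row $i$ of $\sigma_A$ is entirely filled if $|B_i(A)|=1$. Otherwise it has fewer than $t$ entries, since two distinct members of $P$ agree on fewer than $t$ points. Let $i$ be the first row of the second kind. As $|U_i|=t$, some cell $(i,u)$ with $u\in U_i$ is blank, and then $u$ is open. So $\sigma_A$ has a leader.

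The row of the leader's home cell contains a blank, so it has fewer than $t$ entries. Lemma 11 with $\tau=w$ now shows that $w$ is a core table. With $\tau=w\cup w'$ it shows that $w\rhd w'$.

For item 2, let $u$ be the leader of $w$. All cells of $\sigma_A$ are filled. Obtain $\tau$ from $w$ by adding the entry of $\sigma_A$ in the home cell of $u$, and put $A'=c(\tau)$. By (1), $A'\subseteq A$. Hence $A'$ is proper and
$$w\subseteq\tau\subseteq\sigma_{A'}\subseteq\sigma_A .$$

Since $t\geq 2$, there is a row $h\ne b(u)$. It has fewer than $t$ entries in $\tau$, so $|B_h(A')|\ge q$ by interpolation. Thus $A'$ is not complete, and $w'=\mu(\sigma_{A'})$ is a core table by item 1. By Lemma 11, $w'$ has the same leader as $\sigma_{A'}$. This leader is not $u$, whose home cell is filled in $\sigma_{A'}$. So $w'\neq w$, and item 1 gives $w'\rhd w$. ∎

*Proof of Theorem 9.* Let $t\ge2$ be least with $t^2\log t\ge m$. Identify $\mathbb F$ with $\{0,1\}^r$. The $t^2$ home cells then offer $t^2r\ge m$ bit positions, and we give each variable of $\Phi$ its own. In this way $\sigma_A$ encodes an assignment whenever $A$ is complete. Every assignment arises like this, because a member of $P$ can take arbitrary values on the $t$ points of $U_i$.

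*The model.* The set model $\mathbb M_\Phi$ has three kinds of states:

- a *guard* for each $i\in[t]$, with content $\{i\}\times P$;
- a *clause state* $(C,\tau)$ with content $c(\tau)$, for each clause $C$ and each table $\tau$ that fills exactly the home cells holding the variables of $C$ and makes $C$ false;
- each core table $w$, with content $c(w)$.

We call the guards and clause states *priority states*. The relation $R$ orders them linearly and lets them precede all core tables. On the core tables, $R$ contains $\rhd$ and orients the remaining pairs lexicographically. So $R$ is a tournament.

Call $A$ a *solution* if it is complete and $\sigma_A$ encodes a satisfying assignment of $\Phi$. We claim:

$(\ast)$ *If $A$ is not a solution, then $\mathcal S[A]$ has a winner. If $A$ is a solution, then $\mathcal S[A]$ is non-empty and has no minimal state.*

If $\mathcal S[A]$ contains priority states, the first of them is a winner. It contains a guard if $A$ is not proper. By (1), it contains a clause state if $A$ is complete but not a solution. So if $A$ is not a solution and $\mathcal S[A]$ has no priority state, then $A$ is proper and not complete. In that case $\mu(\sigma_A)$ is a winner, by (1) and Lemma 12(1).

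If $A$ is a solution, then $\mathcal S[A]$ contains no priority state. It consists of the core tables contained in $\sigma_A$, among them the empty table. By Lemma 12(2), none of them is minimal. This proves $(\ast)$.

*Correctness.* If $\Phi$ is unsatisfiable, there is no solution, and $\mathbb M_\Phi$ is strong by $(\ast)$ and Lemma 3.

If $\Phi$ is satisfiable, let $A$ be a solution. Then $\mathcal S[A]$ is not smooth and $\operatorname{best}(A)=\emptyset$. Let $\tau$ consist of one entry of $\sigma_A$, in a cell $(1,u)$ with $u\in U_1$. Put $A'=c(\tau)$, a non-empty subset of $A$. As $t\ge2$, interpolation gives $\sigma_{A'}=\tau$. The leader of $\tau$ lies in $U_1$, so $\mu(\tau)=\tau$. The set $\mathcal S[A']\subseteq\mathcal S[A]$ has no priority state, so $\tau$ is its winner by Lemma 12(1). Hence $\operatorname{best}(A')=A'\neq\emptyset$, and (CM) fails by Lemma 5.

*Size.* We have $q<2t^2$. So there are fewer than $2t^5$ possible entries, and at most $(2t^5+1)^{3t}$ tables with at most $3t$ entries. Further, $|\Omega|=tq^t$, and there are $O(m^3q^3)$ clause states. Thus $\mathbb M_\Phi$ can be written down in time $2^{O(t\log t)}$. By the choice of $t$ we have $t^2\log t=O(m)$, and therefore $t\log t=O(\sqrt{m\log m})$.

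*The ETH bound.* Fix $a\ge1$ such that the size $n$ of $\mathbb M_\Phi$ satisfies $\log n\le a\sqrt{m\log m}$. The function $x^2/\log x$ increases for $x\geq 2$. So, for large $m$,
$$\frac{(\log n)^2}{\log\log n}\le\frac{a^2m\log m}{\frac12\log m}=2a^2m .$$
An algorithm with running time $O(n^{\varepsilon\log n/\log\log n})$ would decide satisfiability of $\Phi$ in time $2^{o(m)}+O(2^{2a^2\varepsilon m})$. For $\varepsilon=\delta/(2a^2)$ this contradicts ETH. ∎

The construction also shows, with no complexity assumption, that the bound in Lemma 7 is nearly optimal.

**Corollary 13.**

1. *Under ETH, $\mathrm{Rec}(\mathsf L^{\rm str})$ is neither in P nor coNP-complete.*
2. *For infinitely many $k$ there is a model with $k$ states, ordered by a tournament, that is not cumulative, although $\operatorname{cl}(D)$ lacks a winner only for sets $D$ of size $\Omega(\log k/\log\log k)$.*

*Proof.* Theorem 9 excludes membership in P. By Theorem 8, coNP-hardness would give a quasi-polynomial algorithm for 3-SAT.

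For item 2, take the model above for any $t\ge2$, with no clause states. It has $k=2^{O(t\log t)}$ states, so $t=\Omega(\log k/\log\log k)$. Every complete set is a solution, so the model is not cumulative.

Let $|D|\le t/3$ and $A=\bigcup_{d\in D}c(d)$. By $(\ast)$ it suffices to show that $A$ is not complete. We may assume that $A$ is proper, so that $D$ consists of core tables contained in $\sigma_A$. Together they have at most $t(t-1)$ entries. Hence some row $i$ receives fewer than $t$ entries, and $|B_i(A)|\ge q$. ∎

**Succinct Models.** SKM describe succinct models by a labelling circuit and an ordering circuit. Their definition asks for a strict partial order, which makes every finite model cumulative. We allow arbitrary relations, as Definition 2 does. We also fix the output format of the labelling circuit.

**Definition 14.** A *succinct model* consists of $N$ and two circuits $\mathcal L,\mathcal O$. On input $s\in\{0,1\}^e$, the circuit $\mathcal L$ either reports that $s$ is not a state or outputs $\ell(s)$ as a list of teams, each a list of valuations. For states $s,s'$, we have $s\,R\,s'$ iff $\mathcal O(s,s')=1$. The prefix $\mathrm{Succ}$ marks problems with such inputs.

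**Theorem 15.** *$\mathrm{SuccRec}(\mathsf L^{\rm cuml})$ is coNEXP-complete, and $\mathrm{SuccRec}(\mathsf L^{\rm str})$ is $\Pi_2^p$-complete.*

*Proof.* For membership in coNEXP, expand the model and apply Theorem 6.

For hardness we use Succinct 3-SAT. Here a circuit maps the binary index of a clause to its three literals, and satisfiability is NEXP-complete (see Papadimitriou 1994, Section 20.1). Apply the construction of Theorem 6 to the formula so described. States and elements of $\Omega$ have names of polynomial length, and each content has at most two elements. Deciding $s_\lambda\,R\,s_C$ takes one evaluation of the circuit, and the rest of $R$ depends only on the kinds of the two states. So $\mathcal L$ and $\mathcal O$ can be built in polynomial time.

For membership in $\Pi_2^p$, note that asymmetry is a coNP condition. Lemma 7 then quantifies universally over sets $D$ of at most $e+2$ states and existentially over one state $w$. What remains is decidable in polynomial time, since $w\in\operatorname{cl}(D)$ depends only on the labels of these states.

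For hardness, take a quantified Boolean formula $\forall x\exists y\,\chi(x,y)$, where $x,y$ are bit strings. Let $\Omega$ be the set of values of $x$. For each $x$, create the following states, all with content $\{x\}$:

- a *witness* $(x,y)$ for each $y$ such that $\chi(x,y)$ is true;
- three further states that form a directed cycle.

Among these states, the witnesses are ordered lexicographically and precede the cycle. States belonging to different $x$ are ordered lexicographically by $x$. Finally, add one state with empty content, preceded by all others. The relation is a tournament, and circuits for this set model can be built in polynomial time.

If the formula is true, then for $A\neq\emptyset$ the first witness of the least $x\in A$ is a winner of $\mathcal S[A]$, and $\mathcal S[\emptyset]$ is a singleton. So the model is strong. If some $x$ has no witness, then $\mathcal S[\{x\}]$ has no minimal state, and the model is not strong. ∎

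**Entailment Without the Promise.** We return to the problems of SKM.

> **Problem:** $\mathrm{CheckEnt}(\mathsf L^{\rm cuml})$, respectively $\mathrm{CheckEnt}(\mathsf L^{\rm str})$.
>
> **Input:** A relational model $\mathbb M$ for $\mathsf L$ and formulas $\varphi,\psi$ of $\mathsf L$.
>
> **Question:** Is $\mathbb M$ cumulative, respectively strong, with $\varphi\mathrel{|\!\sim}_{\mathbb M}\psi$?

**Corollary 16.**

1. *$\mathrm{CheckEnt}(\mathrm{TPL}^{\rm cuml})$ is coNP-complete, and $\mathrm{CheckEnt}(\mathrm{PDL}^{\rm cuml})$ is in $\Theta_2^p$.*
2. *$\mathrm{CheckEnt}(\mathrm{TPL}^{\rm str})$ can be decided in time $n^{O(\log n)}$ but, under ETH, not in time $n^{o(\log n/\log\log n)}$.*
3. *$\mathrm{SuccCheckEnt}(\mathsf L^{\rm cuml})$ is coNEXP-complete, and $\mathrm{SuccCheckEnt}(\mathsf L^{\rm str})$ is $\Pi_2^p$-complete.*

*Proof.* All lower bounds follow from those for recognition by taking $\varphi=\psi=\top$.

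For the upper bounds, combine recognition with the evaluation procedure of SKM, which does not use smoothness. We have $\varphi\mathrel{|\!\sim}_{\mathbb M}\psi$ iff
$$\forall s\in\mathcal S\ \big(s\notin\mathcal S(\varphi)\ \text{ or }\ s\in\mathcal S(\psi)\ \text{ or }\ \exists s'\in\mathcal S(\varphi)\colon s'\,R\,s\big).$$
Given $\ell(s)$, deciding $s\in\mathcal S(\varphi)$ is in P for TPL and in NP for PDL (Ebbing and Lohmann 2012). On explicit models, the displayed condition is therefore in P for TPL. For PDL it is decidable with parallel NP queries, and recognition adds one more query. On succinct models it is a $\Pi_2^p$ condition for both logics. ∎

## 5 Conclusion

For TPL and PDL, checking that a model is cumulative is coNP-complete, and coNEXP-complete in the succinct format of Definition 14. The $\Pi_2^p$ bound of SKM therefore cannot be extended to checked inputs with arbitrary relations, unless $\mathrm{NEXP}=\Sigma_2^p$. For strong models that bound does extend. On explicit strong models the check takes quasi-polynomial time, and under ETH it cannot be made polynomial.

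One gap remains. The exponents $O(\log n)$ of Theorem 8 and $\Omega(\log n/\log\log n)$ of Theorem 9 do not match, and we do not know which is the true one. A first step would be to close the corresponding combinatorial gap between Lemma 7 and Corollary 13(2).
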